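# Unsupervised Gradient Descent Learns an Approximation Scheme for Uniform Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, message-passing neural networks (MPNNs) trained without labels solve uniform facility location (UniFL) almost optimally, even on instances larger than their training data. The known guarantees concern hand-set weights, much larger approximation ratios, or a fixed instance size. We prove a guarantee that covers training, solution quality and size generalization together. A randomly initialized recurrent MPNN, trained by stochastic gradient descent on an entropy-regularized expected cost, becomes a $(1+\varepsilon)$-approximation algorithm on all metrics of bounded doubling dimension. The same holds on bounded-degree minor-free networks. Depth, width and training time are independent of the size of the test instance, and training instances with three points suffice. The main tool bounds the optimality gap of any architecture by its excess unsupervised loss. For a class of bounded-degree graphs, such a bound holds for all local objectives if and only if the class is hyperfinite.

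## 1 Introduction

An unsupervised neural solver outputs a distribution over solutions and is trained to minimize its expected cost (Karalias and Loukas, 2020). This avoids labels, which are expensive for NP-hard problems. However, the loss is non-convex, and nothing obvious forces training to find a good algorithm.

Qian, Morris, Jegelka and Sohler (2026) studied this approach for UniFL. On geometric instances, their MPNN comes within about one percent of the optimum and stays there when the instances grow tenfold. They prove that suitable weights, depending on the size $n$, give an $O(\log n)$-approximation, and that a recursive variant of the underlying algorithm has a constant ratio. Their generalization result uses labels and holds for a fixed $n$. They ask when gradient descent can successfully minimize the expected loss.

Three questions therefore remain. Can the ratio be close to one? Does gradient descent find the weights? Do these weights work at all sizes? We answer all three positively for a recurrent version of their method. In each round, a sparse random set of facility decisions is erased, and the network predicts them again. The loss is the expected cost after this one round, minus a small entropy term.

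**Contributions**

1. We prove that stochastic gradient descent (SGD) from a random initialization yields a $(1+\varepsilon)$-approximation algorithm for UniFL (Theorem 6). The guarantee is worst-case over all instances, of every size, in a class of doubling metrics or of bounded-degree minor-free networks.
2. We show that on these classes the excess unsupervised loss of *any* network bounds its distance from the global optimum (Theorem 4). The excess loss can be estimated without a solver.
3. We characterize the bounded-degree graph classes on which this principle holds for every local objective. They are exactly the hyperfinite classes (Theorem 2).

*To our knowledge, this is the first proof that unsupervised gradient training of a graph neural network produces an approximation scheme for an NP-hard problem.*

### 1.1 Related work

**Guarantees for neural solvers** Yau et al. (2024) show that MPNNs can represent semidefinite programming algorithms. Nerem et al. (2025) and Wittig et al. (2026) obtain size generalization for networks with small regularized loss on labeled data. Le and Weber (2026) study size transfer through sparse graph limits. Caramanis et al. (2023) construct exponential families of solution samplers with benign loss landscapes, without guaranteeing efficient sampling. Entropy terms and iterative resampling are used in practice by Sun et al. (2022) and Sanokowski et al. (2024). Our training analysis uses the linearization of wide networks (Chizat et al., 2019; Ji and Telgarsky, 2020). The use of ReLU homogeneity for extrapolation follows Xu et al. (2021).

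**Facility location problem** The optimal polynomial-time ratio for general metric facility location is about $1.463$ (Guha and Khuller, 1999; see Hajiaghayi et al., 2026, who build on work of OpenAI). UniFL is APX-hard, so an approximation scheme needs a restriction on the instances. Hand-designed schemes are known for doubling and minor-free metrics (Friggstad et al., 2016; Cohen-Addad et al., 2016, 2021). Constant-round algorithms with constant ratios are due to Gehweiler et al. (2014) and Czumaj et al. (2024). Our preprocessing adapts the radii of Mettu and Plaxton (2003), the sampling rule of Meyerson (2001) and the exponential shifts of Miller et al. (2013).

**Glauber dynamics** The minimizer of our loss is a parallel Glauber dynamics, as in Feng et al. (2017). It need not mix in the number of rounds we use. Instead, we follow the free-energy method of Holley (1971), which shows that such dynamics approach equilibrium locally; see also Shriver (2023) and Liu et al. (2024). Proposition 1 is a finite version of that argument that tolerates arbitrary learned updates. Hyperfiniteness is already known to permit constant-time approximation by explicit partitioning (Hassidim et al., 2009). Our network computes no partition.

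## 2 Background

**Basic notations** We write $\sigma(z)=1/(1+e^{-z})$, $h$ for the binary entropy and $\mathrm{KL}$ for relative entropy, with natural logarithms. The relative entropy between two Bernoulli distributions is $\mathrm{kl}(p,q)$.

**Graphs and metric spaces** A graph class is *hyperfinite* if for every $\eta>0$ there is an $s$ such that deleting at most an $\eta$-fraction of the vertices of any member leaves components of size at most $s$. Every class excluding a fixed minor is hyperfinite (Alon et al., 1990). A metric has *doubling dimension* at most $k$ if every ball is covered by $2^k$ balls of half the radius. In such a metric, the size of an $r$-separated set of diameter at most $Ar$ is bounded in terms of $A$ and $k$.

**MPNNs** A layer updates each vertex from its own state and the multiset of its neighbors' states and edge weights. Vertices may draw independent random numbers.

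**Local objectives** Let $I$ be a graph on $V$. A function $H\colon 2^V\to\mathbb R$ is a *local objective* on $I$ if it is a sum of terms, each depending only on the vertices of one clique of $I$. The marginal
$$\partial_xH(F)=H(F\cup\{x\})-H(F\setminus\{x\})$$
then depends only on the neighbors of $x$. We call $R\subseteq V$ an *$s$-separator* if every component $B$ of $I-R$ has a closed neighborhood $B^+$ in $I$ of size at most $s$.

### 2.1 Uniform facility location

An instance is a finite metric space $S=(X,d)$ with $n=|X|$. Its weighted graph $G_S$ joins points at distance at most $1$. A point without a nearby facility opens its own, so we set
$$\mathrm{cost}(F)=|F|+\sum_{y\in X}\min\{1,d(y,F)\},\qquad \mathrm{Opt}_S=\min_{F\subseteq X}\mathrm{cost}(F).$$
Throughout, $\mathcal S$ is a class of one of two kinds.

- **Doubling case:** all instances of doubling dimension at most $k$. The degrees and the aspect ratio are unrestricted.
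- **Sparse case:** all instances whose graph lies in a fixed hyperfinite class of maximum degree $\Delta$. Here the edge weights need not satisfy the triangle inequality.

## 3 A trainable and generalizing MPNN architecture for approximating the UniFL

We first describe the method for general local objectives. We then give the architecture for UniFL and analyze its training. All proofs are in Appendix A.

### 3.1 A distributed algorithm for local objectives

A *policy* is any rule that outputs probabilities, given the instance and the history so far.

> **Refill**$(H,T)$
> 1. $F_0=\emptyset$
> 2. **for** $t=0,\dots,T-1$ **do** lines 3–5
> 3. Every $x\in V$ flips a fair coin. The *mask* $M_t$ consists of the vertices with heads whose neighbors in $I$ all have tails.
> 4. The policy outputs a probability $p_x$ for each $x\in M_t$.
> 5. $F_{t+1}$ consists of $F_t\setminus M_t$ and, independently with probability $p_x$, each $x\in M_t$.
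> 6. **return** $F_t$ for a uniformly random $t\in\{0,\dots,T-1\}$

**The unsupervised loss** Fix a temperature $\tau>0$. Since $M_t$ is an independent set, the loss of round $t$ has the closed form
$$L_t(p)=\mathbb E\big[H(F_{t+1})\mid F_t,M_t,p\big]-\tau\sum_{x\in M_t}h(p_x)
=H(F_t\setminus M_t)+\sum_{x\in M_t}\big(p_x\,\partial_xH(F_t)-\tau h(p_x)\big).\tag{1}$$
It is minimized by $p_x^*=\sigma(z_x^*)$, where $z_x^*=-\partial_xH(F_t)/\tau$. The *excess loss* of the policy is
$$\mathcal E=\frac1T\sum_{t<T}\mathbb E\big[L_t(p)-L_t(p^*)\big]=\frac\tau T\sum_{t<T}\mathbb E\sum_{x\in M_t}\mathrm{kl}(p_x,p^*_x).\tag{2}$$
Although the loss looks only one round ahead, it controls the distance to the global minimum.

**Proposition 1.** *Let $H$ be a local objective with $|\partial_xH|\le\ell$ for all $x$, and let $R$ be an $s$-separator. Put $K=2^se^{s\ell/\tau}$. For every policy, the output $F$ of Refill satisfies*
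$$\mathbb E H(F)\le\min H+\ell|R|+\tau|V|+K\Big(\frac{(\ell+\tau)|V|}{T}+\mathcal E\Big).$$

Small separators are also necessary.

**Theorem 2.** *For a class $\mathcal G$ of graphs of bounded degree, the following are equivalent.*

1. *$\mathcal G$ is hyperfinite.*
2. *For every $\varepsilon>0$ there are $\tau>0$, $T$ and $K$ such that $\mathbb EH(F)\le\min H+\varepsilon|V|+K\mathcal E$ for every $I\in\mathcal G$, every local objective $H$ on $I$ with $|\partial_xH|\le1$, and every policy.*

After rescaling, this covers maximum cut and the usual penalty forms of maximum independent set and minimum vertex cover.

### 3.2 A recurrent MPNN architecture for UniFL

Given candidates $V\subseteq X$ and caps $P_y\in(0,1]$, define
$$H(F)=|F|+\sum_{y\in X}\min\{P_y,d(y,F)\},\qquad F\subseteq V.\tag{3}$$
In the sparse case, and during training, we take $V=X$ and $P_y=1$. Then $H=\mathrm{cost}$, and the first term of (1) is the loss of Qian et al. with the unmasked decisions fixed.

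A client $y$ *sees* $x$ if $d(x,y)<P_y$. Let $\mathrm{load}(x)=\sum_{y\text{ sees }x}P_y$. The objective (3) is local on the graph $I$ that joins two candidates whenever some client sees both.

One round takes four layers. In the first two, clients count the heads among the candidates they see and report back, which determines $M_t$. In the third, each client computes $D_y=\min\{P_y,d(y,F_t\setminus M_t)\}$. In the fourth, each masked candidate computes
$$p_x=\sigma(z_x),\qquad z_x=\beta+\sum_{y\text{ sees }x}\psi_W\big(D_y,d(x,y)\big).$$
The message function is a ReLU network with one hidden layer,
$$\psi_W(u)=\frac1{\sqrt m}\sum_{j=1}^m\big(\mathrm{relu}(w_j\cdot u)-\mathrm{relu}(w_j'\cdot u)\big),\qquad u\in\mathbb R^2 .$$
All rounds share the parameters $\theta=(\beta,W)$, where $W=(w_j,w_j')_{j\le m}$.

The entropy term in (1) is needed. Consider the points $0,\frac13,\frac23$ on a line with $\tau=0$. With probability $2/3$, the loss-minimizing policy opens an endpoint first and never changes again. It then pays $2$, while the optimum is $5/3$.

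### 3.3 Handling arbitrary densities and scales

In the doubling case, $\mathrm{Opt}_S$ may be far smaller than $n$, and degrees are unbounded. We therefore add a constant number of fixed layers before and after Refill. They have parameters $\delta\in(0,\frac12]$ and $J\in\mathbb N$. One aggregation computes a smoothed radius,
$$\lambda_y=\int_0^1\exp\Big(-\delta\sum_{x\in X}\mathrm{relu}\big(r-d(x,y)\big)\Big)\,dr .$$
A point $x$ is *covered* once a candidate lies within distance $\delta^2\lambda_x$ of it.

> **SelectCandidates**$(X,d)$
> 1. $V=\emptyset$ and $P_y=(1-\delta)\lambda_y$ for all $y$
> 2. **repeat** lines 3–4 $J$ times
> 3. Each client $y$ splits the amount $P_y$ equally among the uncovered points it sees, if any.
> 4. Each point that receives a total of $a$ joins $V$ independently with probability $\min\{1,a\}$.

> **Repair**$(F)$
> 1. Each $x\in X$ draws an independent exponential variable $\xi_x$ of rate $\delta$.
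> 2. In parallel, $x$ opens if $\xi_x<\min\{1,\ d(x,F),\ \min_{x'\ne x}(d(x,x')+\xi_{x'})\}$.

The final solution is $F$ together with the points opened by Repair. In the sparse case, both procedures are skipped.

**Proposition 3.** *Fix $\mathcal S$ and $\delta$. There are constants $J$ and $\ell,C\ge1$ such that every $S\in\mathcal S$ satisfies the following.*

1. *All loads are at most $\ell$, and $\mathbb E|V|\le C\,\mathrm{Opt}_S$.*
2. *$\mathbb E\min_{F\subseteq V}H(F)\le(1+3\delta)\mathrm{Opt}_S$.*
3. *For every $\eta>0$ there is an $s$, independent of $S$, such that $I$ has a random $s$-separator $R$ with $\mathbb E|R|\le\eta\,\mathbb E|V|$.*
4. *For every $F\subseteq V$, the final solution has expected cost at most $\frac{1+\delta}{1-\delta}H(F)$.*

**Approximation guarantees** Combining the two propositions gives a bound for every architecture.

**Theorem 4.** *For every $\mathcal S$ and $\varepsilon>0$ there are $\delta,J,\tau,T,K'$ such that, for every $S\in\mathcal S$ and every policy, the final solution has expected cost at most*
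$$(1+\varepsilon)\,\mathrm{Opt}_S+K'\mathcal E .$$

### 3.4 Learning to solve UniFL from small instances

Let $\mathcal D$ be a distribution of $n_0\ge3$ points in a Euclidean space of dimension at least two, with an everywhere positive joint density. Samples from Gaussian mixtures qualify.

> **Train**$(\mathcal D,m,\gamma,N)$
> 1. Set $\beta=0$ and $w_j=w'_j=e_j$, with $e_1,\dots,e_m$ independent and uniform on the unit circle.
> 2. **repeat** lines 3–4 $N$ times
> 3. Draw $S\sim\mathcal D$ and run two rounds of Refill with the current $\theta$.
> 4. Set $\theta\leftarrow\theta-\gamma\nabla_\theta(L_0+L_1)$, treating the sampled sets as constants.
> 5. **return** one of the $N$ parameter vectors used in line 3, uniformly at random

Let $\psi^*(u_1,u_2)=\mathrm{relu}(u_1-u_2)/\tau$, and let $\mathcal U$ be the set of unit vectors in the nonnegative quadrant. Define
$$\mathrm{err}(\theta)=|\beta+1/\tau|+\max_{u\in\mathcal U}|\psi_W(u)-\psi^*(u)|.$$

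**Proposition 5.** *For all $\tau,\zeta>0$ and every such $\mathcal D$, there are $\gamma,N,m_0$ such that, for $m\ge m_0$, Train returns parameters with $\mathrm{err}(\theta)\le\zeta$ with probability at least $1-\zeta$.*

This error bound is uniform, so it applies to inputs that never occur in training. We obtain our main result.

**Theorem 6.** *For every $\mathcal S$ and $\varepsilon>0$ there are $\delta,J,\tau,T$ with the following property. For every such $\mathcal D$ there are $\gamma,N,m_0$ such that, for $m\ge m_0$, with probability at least $1-\varepsilon$ the trained network satisfies*
$$\mathbb E[\mathrm{cost}]\le(1+\varepsilon)\,\mathrm{Opt}_S\qquad\text{simultaneously for all }S\in\mathcal S .$$
*The expectation is over the random choices made at test time. The network has $O(J+T)$ layers.*

## 4 Limitations and future directions

The constants are very large. In particular, our bound on $T$ is at least exponential in $1/\varepsilon$. Our architecture also differs from that of Qian et al., so the theorem does not explain the accuracy of their six-layer network. The masks and the layers of Section 3.3 are fixed, and only the refill rule is learned. Training converges to the same rule for every $\mathcal D$, so we prove no speed-up from adapting to a distribution.

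It remains open whether training through several rounds can provably reduce the depth. It is also open whether the result extends to minor-free metrics without a degree bound, or to non-uniform opening costs.

## 5 Conclusion

For UniFL on doubling metrics and on bounded-degree hyperfinite networks, a one-round unsupervised loss controls the global optimality gap. SGD minimizes this loss on small instances, and the resulting weights work at every size. *A neural solver can thus acquire a worst-case $(1+\varepsilon)$-guarantee through label-free training.*

## A Missing proofs

### A.1 Excess loss and optimality gap (Proposition 1)

Let $\pi(F)\propto e^{-H(F)/\tau}$, let $\mu_t$ be the law of $F_t$, and put $\kappa_t=\mathrm{KL}(\mu_t\|\pi)$. Since $H(\emptyset)-\min H\le\ell|V|$,
$$\kappa_0=-\ln\pi(\emptyset)\le(\ell/\tau+1)|V|.$$
For disjoint $U,U'\subseteq V$, consider the conditional laws of $F\cap U$ given $F\cap U'$ under $\mu_t$ and under $\pi$. Let $\kappa_t(U\mid U')$ be their relative entropy, averaged over $\mu_t$. Let $\mathcal E_t$ be the expected excess loss in round $t$. Below, $B$ ranges over the components of $I-R$.

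**Single vertices are nearly in equilibrium.** The mask is independent of $F_t$. Condition on $M_t=M$, and write $\bar M=V\setminus M$. The round preserves the law of the state on $\bar M$. Given that state, $\pi$ is the product measure $p^*$ on $M$, while the law of $F_{t+1}\cap M$ is a mixture of the product measures $p$. The chain rule and convexity of KL, followed by averaging over $M$, give
$$\kappa_{t+1}\le\kappa_t-\mathbb E_M\,\kappa_t(M\mid\bar M)+\mathcal E_t/\tau .$$
Relative entropy to a product measure is superadditive, so $\kappa_t(M\mid\bar M)\ge\sum_{x\in M}\kappa_t(x\mid\bar M)$.

Fix $x\in B$. With probability at least $2^{-s}$, it is the only vertex of $B^+$ with heads. Then $x\in M$ and $B^+\setminus x\subseteq\bar M$. The conditional law of $x$ under $\pi$ depends only on $B^+\setminus x$, so convexity gives $\kappa_t(x\mid\bar M)\ge\kappa_t(x\mid B^+\setminus x)$. Summing over rounds,
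$$\frac1T\sum_{t<T}\sum_B\sum_{x\in B}\kappa_t(x\mid B^+\setminus x)\le2^s\Big(\frac{\kappa_0}T+\frac{\mathcal E}\tau\Big).\tag{4}$$

**Components are nearly in equilibrium.** Fix the state on $B^+\setminus B$. Let $\mu'$ and $\pi'$ be the resulting conditional laws on $2^B$, and let $f=\mu'/\pi'$. For a probability measure $\nu$ on $2^B$, put
$$\mathrm{Ent}_\nu=\inf_{a>0}\mathbb E_\nu[f\ln(f/a)-f+a].$$
Define $\mathrm{Ent}_{\nu,x}$ in the same way, with $a$ ranging over positive functions that do not depend on coordinate $x$. For the uniform measure $\nu$, subadditivity of entropy states that $\mathrm{Ent}_\nu\le\sum_x\mathrm{Ent}_{\nu,x}$ (Boucheron et al., 2013, Chapter 4).

We transfer this to $\pi'$ as in Holley and Stroock (1987). The integrand is nonnegative, and any two values of $\pi'$ differ by a factor of at most $e^{s\ell/\tau}$. Hence $\mathrm{Ent}_{\pi'}\le e^{s\ell/\tau}\sum_x\mathrm{Ent}_{\pi',x}$. Here $\mathrm{Ent}_{\pi'}=\mathrm{KL}(\mu'\|\pi')$, and $\mathrm{Ent}_{\pi',x}$ is the conditional relative entropy of $x$ given $B\setminus x$. Averaging over the fixed state gives
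$$\kappa_t(B\mid B^+\setminus B)\le e^{s\ell/\tau}\sum_{x\in B}\kappa_t(x\mid B^+\setminus x).\tag{5}$$

**Bounding the cost.** Let $g_B(F)=H(F)-\min_{A\subseteq B}H((F\setminus B)\cup A)$. This depends only on $F\cap B^+$. We have $\pi'=e^{-g_B/\tau}/Z$ with $Z\ge1$, and $\mu'$ has entropy at most $|B|$. Therefore
$$\mathbb E\,g_B(F_t)\le\tau|B|+\tau\,\kappa_t(B\mid B^+\setminus B).\tag{6}$$
No clique meets two components, so they can be optimized separately:
$$H(F)-\sum_Bg_B(F)=\min_{A\subseteq V\setminus R}H\big((F\cap R)\cup A\big)\le\min H+\ell|R|.$$
The inequality follows by changing a global minimizer on $R$. Combining this with (4)–(6) proves the proposition. ∎

### A.2 The characterization (Theorem 2)

Let $\Delta$ bound the degrees. If $\mathcal G$ is hyperfinite, there is an $s$ such that every member has an $s$-separator of size at most $\varepsilon|V|/3$. Apply Proposition 1 with $\ell=1$, $\tau=\varepsilon/3$ and $T\ge3K(1+\tau)/\varepsilon$.

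Now suppose $\mathcal G$ is not hyperfinite. Then there is $c\in(0,1)$ such that, for every $s$, some $I\in\mathcal G$ cannot be split into components of size at most $s$ by deleting at most $2c|V|$ vertices. Given $\tau$ and $T$, take such an $I$ for $s=(\Delta+1)^{T+1}$.

**An expanding subgraph.** Let $e(\cdot,\cdot)$ count the edges between two sets, and start with $U=V$. While some nonempty $A\subseteq U$ has $|A|\le s$ and $e(A,U\setminus A)\le c|A|$, mark its neighbors in $U\setminus A$ and remove them and $A$ from $U$. At most $c|V|$ vertices get marked. Deleting the marked vertices and the final $U$ leaves components of size at most $s$. Hence $|U|>c|V|$.

Define
$$H(F)=\frac{e(F\cap U,U\setminus F)-\frac c2|F\cap U|}{\Delta+1},\qquad c_1=\frac{c}{2(\Delta+1)}.$$
Then $|\partial_xH|\le1$, and $H(F)-\min H\ge H(F)-H(U)\ge c_1|U\setminus F|$. Run the policy $p^*$, which has $\mathcal E=0$. It suffices to bound $\Pr[v\notin F_t]$ from below, for all $v\in U$ and $t<T$, by a positive constant that depends only on $c$ and $\Delta$.

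**The process stays far from the optimum.** Let $Y$ be the ball of radius $T$ around $v$ in $I[U]$, so $|Y|\le s$. Keep the masks unchanged, but suppress all updates outside $Y$. Information travels one edge per round, so this does not affect $v$ before time $T$.

The modified rounds preserve the measure $\pi_Y\propto e^{-H/\tau}$ on subsets of $Y$. They are monotone because $p^*_x$ increases with $F$. Coupling the start $\emptyset$ with a stationary start gives $\Pr[v\in F_t]\le\pi_Y(v\in F)$.

We finish with a Peierls argument. If $A$ is the component of $v$ in $I[F]$, removing it lowers $H$ by at least $c_1|A|$. At most $\Delta^{2j}$ connected sets of size $j$ contain $v$. Thus
$$\pi_Y(v\in F)\le\sum_{j\ge1}\big(\Delta^2e^{-c_1/\tau}\big)^j\le\tfrac12$$
whenever $\tau\le\tau_0(c,\Delta)$. For $\tau>\tau_0$, conditioning on all other vertices gives $\pi_Y(v\notin F)\ge\sigma(-1/\tau_0)$. So statement 2 fails for small $\varepsilon$. ∎

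### A.3 Structure of UniFL instances (Proposition 3)

**The sparse case.** Loads are at most $\Delta+1$. A facility serves at most $\Delta+1$ points at cost below $1$, so $\mathrm{Opt}_S\ge n/(\Delta+1)$. This proves item 1, and items 2 and 4 are immediate.

For item 3, delete a set of at most $\eta n/(\Delta+1)$ vertices from $G_S$ so that the components have bounded size. Let $R$ be its closed neighborhood. Each component of $I-R$ lies inside one of those components, and $I$ has degree at most $\Delta^2$.

From now on we consider the doubling case.

**Lemma 7.** *The radii have the following properties.*

- *(a) $|\lambda_x-\lambda_y|\le d(x,y)$. In particular, if $y$ sees $x$, then $\delta\lambda_y\le\lambda_x\le2\lambda_y$.*
- *(b) $\sum_y\lambda_y\le\mathrm{Opt}_S/\delta$.*
- *(c) For $A\ge1$ and $x\in X$, the sum of $\lambda_y$ over all $y$ with $d(x,y)\le A\lambda_x$ and $\lambda_y\ge\lambda_x/A$ is bounded in terms of $A,\delta,k$.*

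*Proof.* With $\xi$ as in Repair, put $\rho_y=\min\{1,\min_x(d(x,y)+\xi_x)\}$. For $r<1$, the integrand defining $\lambda_y$ equals $\Pr[\rho_y>r]$. Hence $\lambda_y=\mathbb E\rho_y$. Since $\rho$ is 1-Lipschitz, (a) follows.

Let $Y$ be a cluster of an optimal solution, with center $c$. The smallest $\xi_x$ in $Y$ has mean $1/(\delta|Y|)$ and is attained at a uniformly random point. Thus $\sum_{y\in Y}\lambda_y\le1/\delta+2\sum_{y\in Y}d(y,c)$. Summing over clusters proves (b).

Considering the smallest $\xi_x$ in a ball gives $\lambda_y\le\lambda_y/2+1/(\delta|B(y,\lambda_y/2)|)$. So $|B(y,\lambda_y/2)|\le2/(\delta\lambda_y)$. The set in (c) is covered by boundedly many balls of radius $\lambda_x/(2A)$ centered at its own points. Each contains at most $2A/(\delta\lambda_x)$ points, and every point of the set has radius at most $(A+1)\lambda_x$. ∎

Call two points *linked* if some client sees both, and put $a=2/\delta$. By (a), linked points satisfy
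$$\lambda_x/a\le\lambda_{x'}\le a\lambda_x,\qquad d(x,x')\le a\lambda_x.\tag{7}$$

**Item 1.** The load bound follows from (a) and (c) with $A=1/\delta$. Each selection round adds at most $\sum_yP_y$ candidates in expectation. By (b), $\mathbb E|V|\le J\,\mathrm{Opt}_S/\delta$.

**Item 2.** Let $O$ minimize the expression (3) over all subsets of $X$, so $H(O)\le\mathrm{Opt}_S$. Every $c\in O$ has load at least $1$, since otherwise removing it would lower $H$.

Fix $c\in O$. Call a selection round *successful* if it selects a point linked to $c$. While $c$ is uncovered, the clients that see it distribute a total of at least $1$ to such points. The round is then successful with probability at least $1-1/e>1/2$.

Only uncovered points are selected. By (7), points linked to $c$ that are selected in different rounds are therefore $\delta^2\lambda_c/a$-separated, and they lie within $a\lambda_c$ of $c$. So at most $C_0(\delta,k)$ rounds are successful. Choose $J$ with $\Pr[\mathrm{Bin}(J,\frac12)\le C_0]\le\delta^2$. Then $c$ ends uncovered with probability at most $\delta^2$.

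Replace each covered $c\in O$ by a candidate that covers it, and drop the others. A client that paid its cap pays no more than before. Any other client $y$ sees its nearest $c\in O$. Its cost rises by at most $\delta^2\lambda_c\le2\delta^2\lambda_y$ if $c$ is covered, and by at most $\lambda_y$ otherwise. The expected increase is at most $3\delta^2\sum_y\lambda_y\le3\delta\,\mathrm{Opt}_S$.

**Item 3.** We partition $X$ randomly, independently of $V$. Let $L$ be a large integer.

First, cut the values $\log_a\lambda_x$ into intervals of length $L$ with a uniformly random offset. This divides $X$ into bands. By (7), the probability that $x$ is linked to a point of another band is at most $2/L$.

Next, split each band by ball carving, as in Gupta et al. (2003). Suppose its radii lie in $[b,a^Lb)$, and put $r_0=La^{L+1}b$. Take an ordered maximal $r_0$-separated subset of the band as centers, and draw $r$ uniformly from $[r_0,2r_0]$. Assign each point of the band to the first center within distance $r$.

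All points linked to $x$ lie within $r_0/L$ of it. This step separates one of them from $x$ only if $|r-d(x,c)|\le r_0/L$ for some center $c$. Only $O_k(1)$ centers lie within $3r_0$ of $x$. So for large $L$, each $x$ is linked to a point outside its part with probability at most $\eta/2$. Let $R_1$ be the set of candidates for which this happens.

Fix a part $Y$. By Lemma 7(a) and (c), the clients that see a point of $Y$ have total cap at most some $C_1(L,\delta,k)$. Given the past, each round selects points of $Y$ independently, at most $C_1$ of them in expectation. Let $Z=|V\cap Y|$. Counting each pair of candidates from one that was selected no later than the other gives
$$\mathbb E[Z(Z-1)]\le2JC_1\,\mathbb EZ,\qquad\text{and so}\qquad\mathbb E[Z\,\mathbf 1_{Z>s}]\le2JC_1\,\mathbb EZ/s .$$
Take an integer $s\ge4JC_1/\eta$, and let $R_2$ contain all candidates in parts with more than $s$ candidates. Then $R=R_1\cup R_2$ satisfies $\mathbb E|R|\le\eta\,\mathbb E|V|$. For each component $B$ of $I-R$, the set $B^+$ lies in a single part with at most $s$ candidates.

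**Item 4.** Put $u_y=\min\{1,d(y,F)\}$ and $v_y=\min\{u_y,\rho_y\}$. We claim that $y$ pays at most $v_y$ after Repair. This is clear if $v_y=u_y$. Otherwise $v_y=d(x,y)+\xi_x$ for an almost surely unique minimizer $x$. Then $\xi_x<u_y-d(x,y)\le u_x$. Minimality and the triangle inequality give $\xi_x<d(x,x')+\xi_{x'}$ for all $x'\ne x$. So $x$ opens, which proves the claim.

The threshold $q_x$ in line 2 of Repair is independent of $\xi_x$, and $\min\{q_x,\xi_x\}=v_x$. Hence
$$\Pr[x\text{ opens}]=\mathbb E[1-e^{-\delta q_x}]=\delta\,\mathbb Ev_x .$$
The expected cost is thus at most $|F|+(1+\delta)\sum_y\min\{u_y,\lambda_y\}\le\frac{1+\delta}{1-\delta}H(F)$. ∎

### A.4 Approximation guarantee (Theorem 4)

Choose $\delta$ with $\frac{1+\delta}{1-\delta}(1+6\delta)\le1+\varepsilon$, and take $J,\ell,C$ from Proposition 3. Since $1-\mathrm{load}(x)\le\partial_xH\le1$, we have $|\partial_xH|\le\ell$.

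Put $\eta=\delta/(\ell C)$ and $\tau=\delta/C$. These determine $s$ and $K$. Take $T\ge K(\ell+\tau)C/\delta$. Apply Proposition 1 conditionally on $V$ and $R$, and take expectations:
$$\mathbb EH(F)\le(1+6\delta)\,\mathrm{Opt}_S+K\mathcal E .$$
Item 4 of Proposition 3 gives the theorem with $K'=3K$. ∎

### A.5 Analysis of training (Proposition 5)

A client that sees a masked candidate $x$ sees no other masked candidate. Hence $D_y=\min\{P_y,d(y,F_t\setminus x)\}$ for these clients, and
$$z_x^*=-\frac1\tau+\sum_{y\text{ sees }x}\psi^*\big(D_y,d(x,y)\big).\tag{8}$$
Both $\psi_W$ and $\psi^*$ are positively homogeneous. We set $\mathrm{relu}'(0)=0$. In this proof, $C$ and $c$ denote positive constants that depend only on $\tau$ and $\mathcal D$. All $o(1)$ terms vanish uniformly as $m\to\infty$.

**A good parameter near the initialization.** Write $u_\alpha=(\cos\alpha,\sin\alpha)$ and $G(\alpha)=\psi^*(u_\alpha)u_\alpha$. On $[0,\pi/2]$, the function $G$ is Lipschitz, and $G(\pi/2)=0$. Define a bounded vector-valued function on the circle by $f(u_\varphi)=-2\pi G'(\varphi+\pi/2)$ for almost all $\varphi\in[-\pi/2,0]$, and $f=0$ elsewhere. For a uniform unit vector $e$ and $\alpha\in[0,\pi/2]$,
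$$\mathbb E\big[\mathbf 1_{e\cdot u_\alpha>0}\,f(e)\big]\cdot u_\alpha=-\Big(\int_\alpha^{\pi/2}G'\Big)\cdot u_\alpha=\psi^*(u_\alpha).$$

Let $\theta^0=(0,W^0)$ be the initialization, and let $\Phi(u)=\nabla_W\psi_{W^0}(u)$. Define $\bar\theta=(-1/\tau,\bar W)$ by $\bar w_j=e_j+f(e_j)/\sqrt m$ and $\bar w_j'=e_j$. Then $\|\bar\theta-\theta^0\|\le r_1:=1/\tau+\|f\|_\infty$.

By the uniform law of large numbers over arcs, the following hold with probability $1-o(1)$. We fix an initialization for which they do.

- (i) Every arc contains a fraction of the $e_j$ within $o(1)$ of its normalized length.
- (ii) $\langle\Phi(u),\bar W-W^0\rangle=\psi^*(u)+o(1)$ for all $u\in\mathcal U$.

**Linearization.** Let $\mathcal B$ be the ball of radius $r_1+1$ around $\bar\theta$. Take $\theta\in\mathcal B$ and $u\in\mathcal U$. At most $C\sqrt m$ neurons are farther than $m^{-1/4}$ from their initial values. Any other neuron can change its activation on $u$ only if $|e_j\cdot u|\le m^{-1/4}$. By (i), this holds for $o(m)$ neurons. Thus
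$$\|\nabla_W\psi_W(u)-\Phi(u)\|=o(1).$$
Integrate along the segment from $W^0$, where $\psi_{W^0}=0$, and apply (ii). The error $\chi_W=\psi_W-\psi^*$ satisfies
$$\chi_W(u)=\langle\Phi(u),W-\bar W\rangle+o(1)=\langle\nabla_W\psi_W(u),W-\bar W\rangle+o(1).\tag{9}$$
We have $\|\Phi(u)\|\le\sqrt2$, and (i) gives $\|\Phi(u)-\Phi(u')\|^2\le C\|u-u'\|+o(1)$. Hence, for $u,u'\in\mathcal U$,
$$|\chi_W(u)|\le C,\qquad|\chi_W(u)-\chi_W(u')|\le C\|u-u'\|^{1/2}+o(1).\tag{10}$$

**Descent.** A training step involves at most $2n_0$ predictions, with logits $z_i$ and targets $z_i^*$. For $\theta\in\mathcal B$, the quantities $|z_i|$, $|z_i^*|$ and $\|\nabla z_i\|$ are at most $C$. By (8), (9) and homogeneity,
$$z_i-z_i^*=\langle\nabla z_i,\theta-\bar\theta\rangle+o(1).$$
Differentiating (1) gives the gradient $g=\tau\sum_i\sigma'(z_i)(z_i-z_i^*)\nabla z_i$. Put $\Lambda=\tau\sum_i\sigma'(z_i)(z_i-z_i^*)^2$. Then $\langle g,\theta-\bar\theta\rangle\ge\Lambda-o(1)$. By Cauchy–Schwarz, $\|g\|^2\le C_2\Lambda$ for a constant $C_2$. With $\gamma=1/C_2$,
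$$\|\theta-\gamma g-\bar\theta\|^2\le\|\theta-\bar\theta\|^2-\gamma\Lambda+o(1).$$
For fixed $N$ and large $m$, the $N$ error terms sum to at most $1$. By induction, all iterates lie in $\mathcal B$, and
$$\sum_{\text{steps}}\Lambda\le(r_1^2+1)/\gamma.\tag{11}$$

**Small error on triangles.** Let $\mathcal A$ be the event that the first three training points have pairwise distances $d_{12},d_{13},d_{23}<1$ and are at distance more than $1$ from all other points. On $\mathcal A$, they form a component of $I$ that is a triangle. With probability at least $\sigma(-C)/64$, the first round masks and opens point 3, and the second round masks point 1. The logit error of point 1 is then
$$\beta+1/\tau+\chi_W(d_{13},0)+\chi_W(d_{23},d_{12})+\chi_W(0,d_{13}).\tag{12}$$
Let $Q(\theta)$ be the expectation under $\mathcal D$ of $\mathbf 1_{\mathcal A}$ times the square of (12). Since $\sigma'(z_i)\ge c$, we have $\mathbb E[\Lambda\mid\theta]\ge c\,Q(\theta)$. By (11), the returned parameters satisfy
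$$\mathbb EQ(\theta)\le C/N.\tag{13}$$

**Small error everywhere.** We claim that there is $q>0$, independent of $N$, such that for all large $m$ and all $\theta\in\mathcal B$, the inequality $Q(\theta)\le q$ implies $\mathrm{err}(\theta)\le\zeta$.

Otherwise, there is a sequence of initializations and parameters with $m\to\infty$, $Q\to0$ and $\mathrm{err}>\zeta$. By (10) and the Arzelà–Ascoli argument, a subsequence of $(\beta+1/\tau,\chi_W)$ converges uniformly on $\mathcal U$ to a nonzero pair $(b,\chi)$ with $\chi$ continuous. Extend $\chi$ homogeneously. Since $\mathcal D$ has a positive density,
$$b+\chi(d_{23},d_{12})+d_{13}\big(\chi(1,0)+\chi(0,1)\big)=0$$
for every nondegenerate triangle with sides below $1$. Shrinking the triangle gives $b=0$. Varying $d_{13}$ alone gives $\chi(1,0)+\chi(0,1)=0$. Hence $\chi$ vanishes on $(0,\frac12)^2$, and by homogeneity and continuity on the whole quadrant. This contradiction proves the claim.

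By (13) and Markov's inequality, we can choose $N$ so that $\Pr[Q>q]\le\zeta/2$. Then choose $m_0$ so large that all estimates above apply and (i) and (ii) fail with probability at most $\zeta/2$. ∎

### A.6 Size generalization (Theorem 6)

Apply Theorem 4 with $\varepsilon/2$, and let $\ell,C$ be the constants of Proposition 3. Suppose $\mathrm{err}(\theta)\le\zeta$, and let $S\in\mathcal S$ be arbitrary.

If $y$ sees $x$, then $\|(D_y,d(x,y))\|\le2P_y$. By (8) and homogeneity, every prediction satisfies
$$|z_x-z_x^*|\le\zeta\,(1+2\,\mathrm{load}(x))\le\zeta(1+2\ell).$$
Since $\sigma'\le\frac14$, we have $\mathrm{kl}(\sigma(z),\sigma(z^*))\le(z-z^*)^2/8$. Equation (2) and $\mathbb E|V|\le C\,\mathrm{Opt}_S$ give
$$\mathcal E\le\tfrac18\,\tau\,\zeta^2(1+2\ell)^2\,C\,\mathrm{Opt}_S .$$
Choose $\zeta\le\varepsilon$ so small that $K'\mathcal E\le\frac\varepsilon2\mathrm{Opt}_S$. This choice does not depend on $S$. By Proposition 5, training returns such a $\theta$ with probability at least $1-\varepsilon$. ∎
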